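# A Short Proof of the Robustness Theorem for Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two matroids on a finite set with nonnegative weights $w$, a common independent set is $\alpha$-robust if, for every $p$, its $p$ heaviest elements weigh at least $\alpha$ times as much as any common independent set of size at most $p$. Fujita, Kobayashi and Makino proved that, for every real $k\ge 1$, a common independent set maximizing $w^k$ is $\min\{2^{(1/k)-1},2^{-1/k}\}$-robust.

We prove this theorem directly from the matroid axioms. The proof consists of two exchanges and the fact that a concave function has nonincreasing slopes. It needs no linear programming, no exchange graph, and no analysis of worst-case weights. The same argument works for $\mu$-extendible independence systems, with $\mu$ in place of $2$.

## 1 Introduction

Let $\mathcal M_1$ and $\mathcal M_2$ be matroids on a finite set $E$ with nonnegative weights $w$. Suppose that a common independent set $J$ must be chosen before a size bound $p$ is known, and that only its $p$ heaviest elements may then be kept. We call $J$ *$\alpha$-robust* if this always yields at least $\alpha$ times the optimum for the bound $p$. The *$k$-th power algorithm* chooses $J$ to maximize the sum of the $k$-th powers of the weights. Hassin and Rubinstein [3] proved that, for matchings and $k\ge1$, its output is $\min\{2^{(1/k)-1},2^{-1/k}\}$-robust. The main theorem of Fujita, Kobayashi and Makino [1, Theorem 3.1] gives the same guarantee for matroid intersection.

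The proof in [1] splits $w^k$ by means of an optimal dual solution of Edmonds' linear program. It finds two matchings in an exchange graph by Hall's theorem and decomposes their union into cycles and paths. This leads to two nonlinear minimization problems, the second of which requires an induction with several cases.

Two later works are closest to ours. Kakimura and Makino [4] showed that an exchange property alone suffices: the squared weights give a $1/\sqrt\mu$-robust set in every $\mu$-extendible system, and matroid intersections are $2$-extendible. As we recall it, their argument also covers general $k$, and it too analyzes a minimization problem over the weights. (We could not consult the full text of [4] to recheck these two points.) Matuschke, Skutella and Soto [5] avoided the analysis of worst-case weights for matchings and $k=2$. They convert an optimal dual solution for $w^2$ into a feasible dual solution for the problem with a size bound.

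Here we prove the theorem of [1], for all $k\ge1$, with neither duality nor a minimization over weights. To compare $J$ with another common independent set $I$, we insert the heavy elements of $J$ into $I$, and then insert the surviving elements of $I$ into $J$. The first exchange ensures that the second need only remove light elements. This gives one inequality for truncated weights, and the theorem follows from a nonnegative combination of these inequalities over the truncation level.

The separate tools are known. Our exchange lemma is a form of the $2$-extendibility of matroid intersection (Mestre [6]), and the idea of deriving robustness from such exchanges belongs to [4]. Reducing concave functions to truncations is the classical device of majorization theory [2]. Our threshold $\theta$ acts as a multiplier for the size bound, as a dual variable does in [5]. What we contribute is the inequality of Lemma 3.4 with its short proof, which yields both constants of the theorem at once.

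Section 2 fixes notation, and Section 3 contains the whole proof. Section 4 carries it over to extendible systems.

## 2 Preliminaries

An *independence system* $(E,\mathcal I)$ consists of a finite set $E$ and a nonempty family $\mathcal I\subseteq 2^E$ closed under taking subsets. It is a *matroid* if it satisfies the *augmentation axiom*: whenever $X,Y\in\mathcal I$ and $|X|<|Y|$, some $e\in Y\setminus X$ has $X\cup\{e\}\in\mathcal I$. We write $X\sqcup Y$ for the union of disjoint sets, so that the statement $X\sqcup Y\in\mathcal I$ also asserts $X\cap Y=\emptyset$.

For $w:E\to\mathbb R_+$, let $w(X)=\sum_{e\in X}w(e)$ and $w^k(e)=w(e)^k$. For a positive integer $p$, let $J_{(p)}$ consist of $p$ heaviest elements of $J$, with $J_{(p)}=J$ if $|J|<p$. A set $J\in\mathcal I$ is *$\alpha$-robust* if

$$
w(J_{(p)})\ge\alpha\, w(I)\qquad\text{for all } p\ge1 \text{ and all } I\in\mathcal I \text{ with } |I|\le p .
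$$

## 3 Robustness for Two Matroids

Throughout this section, $(E,\mathcal I_1)$ and $(E,\mathcal I_2)$ are matroids and $\mathcal I=\mathcal I_1\cap\mathcal I_2$.

**Theorem 3.1** (Fujita, Kobayashi and Makino [1]). *Let $w:E\to\mathbb R_+$, let $k\ge1$ be real, and let $J$ maximize $w^k$ over $\mathcal I$. Then $J$ is $\min\{2^{(1/k)-1},2^{-1/k}\}$-robust.*

A maximum weight common independent set of two matroids can be found in polynomial time [7, Chapter 41]. Hence the choice $k=2$ has the following consequence.

**Corollary 3.2** ([1]). *For nonnegative weights, a $\frac1{\sqrt2}$-robust common independent set exists. Given rational weights and independence oracles, one can be found in polynomial time.*

We prove the theorem after two lemmas.

### 3.1 Two lemmas

The first lemma says that inserting a set $X$ costs at most $2|X|$ elements, and that any given part $C$ compatible with $X$ can be kept.

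**Lemma 3.3.** *If $C\subseteq Y\in\mathcal I$ and $X\sqcup C\in\mathcal I$, then some $D\subseteq Y\setminus C$ satisfies $|D|\le2|X|$ and $X\sqcup(Y\setminus D)\in\mathcal I$.*

*Proof.* For $i=1,2$, augment $X\sqcup C$ in the $i$-th matroid by elements of $Y$ until its size is at least $|Y|$. The result is a set $X\sqcup Y_i\in\mathcal I_i$ with $C\subseteq Y_i\subseteq Y$ and $|Y\setminus Y_i|\le|X|$. Take $D=Y\setminus(Y_1\cap Y_2)$. □

**Lemma 3.4.** *Let $u:E\to\mathbb R_+$ and let $J$ maximize $u$ over $\mathcal I$. For every $I\in\mathcal I$, every $s\ge0$, and every nondecreasing concave $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$,*

$$
\sum_{e\in I}\bigl(\varphi(2u(e))-\varphi(4s)\bigr)\;\le\;2\sum_{e\in J:\ u(e)>s}\bigl(\varphi(u(e))-\varphi(s)\bigr). \tag{1}
$$

*Proof.* Let $0=t_0<t_1<\dots<t_n$ include all arguments of $\varphi$ in (1). Let $m_j$ be the slope of the chord of $\varphi$ over $[t_{j-1},t_j]$, and put $m_{n+1}=0$. Then $m_1\ge\dots\ge m_{n+1}$, and

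$$
\varphi(x)=\sum_{j=1}^n(m_j-m_{j+1})\min\{x,t_j\}\qquad\text{for } x\in\{t_0,\dots,t_n\}.
$$

Since (1) is linear in $\varphi$, we may assume that $\varphi(x)=\min\{x,t\}$ for some $t>0$. If $t\le4s$, the left side of (1) is nonpositive and the right side is nonnegative. So let $t>4s$, which gives $\varphi(4s)=4s$ and $\varphi(s)=s$.

*First exchange.* Insert $H=\{e\in J\mid u(e)>t\}$ into $I$. Lemma 3.3 with $(X,Y,C)=(H,I,\emptyset)$ gives a partition $I=R\sqcup A$ with $|R|\le2|H|$ and $H\sqcup A\in\mathcal I$. Since $\varphi\le t$, and $\varphi(u(e))=t$ on $H$,

$$
\sum_{e\in R}\bigl(\varphi(2u(e))-4s\bigr)\;\le\;2|H|\,(t-4s)\;\le\;2\sum_{e\in H}\bigl(\varphi(u(e))-s\bigr). \tag{2}
$$

*Second exchange.* Insert $A$ into $J$, keeping $H$. Lemma 3.3 with $(X,Y,C)=(A,J,H)$ gives $D\subseteq J\setminus H$ with $|D|\le2|A|$ and $A\sqcup(J\setminus D)\in\mathcal I$. The optimality of $J$ implies $u(A)\le u(D)$. Since $\varphi(x)\le x$, and $\varphi(u(e))=u(e)$ on $D$,

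$$
\sum_{e\in A}\bigl(\varphi(2u(e))-4s\bigr)\;\le\;2u(A)-4s|A|\;\le\;2u(D)-2s|D|\;=\;2\sum_{e\in D}\bigl(\varphi(u(e))-s\bigr). \tag{3}
$$

Add (2) and (3). The sets $H$ and $D$ are disjoint subsets of $J$, and the term $\varphi(u(e))-s$ is nonnegative if $u(e)>s$ and nonpositive otherwise. Hence (1) follows. □

### 3.2 Proof of Theorem 3.1

Let $I\in\mathcal I$ with $|I|\le p$. Let $\theta$ be the least weight in $J_{(p)}$ if $|J|\ge p$, and let $\theta=0$ otherwise. In both cases,

$$
\sum_{e\in J:\ w(e)>\theta}\bigl(w(e)-\theta\bigr)=w(J_{(p)})-p\theta\;\ge\;0 .
$$

Lemma 3.4 with $u=w^k$, $s=\theta^k$ and $\varphi(x)=x^{1/k}$ therefore reads

$$
2^{1/k}w(I)-4^{1/k}|I|\,\theta\;\le\;2\bigl(w(J_{(p)})-p\theta\bigr).
$$

Dividing by $2^{1/k}$ and using $|I|\le p$, we obtain

$$
w(I)\;\le\;2^{1/k}\,p\theta+2^{1-(1/k)}\bigl(w(J_{(p)})-p\theta\bigr)\;\le\;\max\{2^{1/k},2^{1-(1/k)}\}\;w(J_{(p)}).
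$$

This is the claimed robustness. □

## 4 Robustness for Extendible Systems

Let $\mu$ be a positive integer. An independence system $(E,\mathcal I)$ is *$\mu$-extendible* [4, 6] if, for all $S,T\in\mathcal I$ and $e\in S\setminus T$, some $Z\subseteq T\setminus S$ satisfies $|Z|\le\mu$ and $(T\setminus Z)\cup\{e\}\in\mathcal I$. The matroids entered Section 3 only through Lemma 3.3, so the same proof recovers the extension by Kakimura and Makino.

**Theorem 4.1** (cf. [4]). *Let $(E,\mathcal I)$ be $\mu$-extendible, let $w:E\to\mathbb R_+$, and let $k\ge1$. Every $J$ maximizing $w^k$ over $\mathcal I$ is $\min\{\mu^{(1/k)-1},\mu^{-1/k}\}$-robust.*

*Proof.* We first check that Lemma 3.3 holds with the bound $|D|\le\mu|X|$. Starting from $Y$, insert the elements of $X\setminus Y$ one at a time, applying the definition with $S=X\sqcup C$ and with $T$ the current set. Each step deletes at most $\mu$ elements, none of them in $X\sqcup C$. Let $D$ consist of the deleted elements together with $X\cap Y$. Then $D\subseteq Y\setminus C$, the final set is $X\sqcup(Y\setminus D)$, and

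$$
|D|\le\mu|X\setminus Y|+|X\cap Y|\le\mu|X|.
$$

Now replace the constants $2$ and $4$ by $\mu$ and $\mu^2$ in Lemma 3.4 and its proof. The estimates needed in (2) and (3) become

$$
|R|\,(t-\mu^2s)\le\mu|H|\,(t-s),\qquad \mu\,u(A)-\mu^2s|A|\le\mu\,u(D)-\mu s|D| .
$$

They follow from $t>\mu^2s\ge s$, $|R|\le\mu|H|$, $u(A)\le u(D)$ and $|D|\le\mu|A|$. For $I$, $p$ and $\theta$ as in Section 3.2, the same substitution gives

$$
w(I)\;\le\;\mu^{1/k}p\theta+\mu^{1-(1/k)}\bigl(w(J_{(p)})-p\theta\bigr)\;\le\;\max\{\mu^{1/k},\mu^{1-(1/k)}\}\;w(J_{(p)}),
$$

as required. □

The matchings of any graph form a $2$-extendible system, because an edge meets at most two edges of a matching. Thus the theorem of Hassin and Rubinstein [3] is covered as well.

## 5 Concluding Remarks

The last display of Section 3.2 shows where the two constants come from. The part of $w(J_{(p)})$ below the level $\theta$ is multiplied by $2^{1/k}$, and the part above that level by $2^{1-(1/k)}$.

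Neither factor can be lowered. Consider the matchings of the standard example (see [3, 5] for $k=2$), a path with three edges of weights $1,\,2^{1/k},\,1$. Both maximal matchings maximize $w^k$. The pair of outer edges attains the first factor at $p=1$, and the middle edge attains the second at $p=2$.

## References

[1] R. Fujita, Y. Kobayashi, and K. Makino: Robust matchings and matroid intersections, Technical Report METR 2010–20, University of Tokyo, 2010. Journal version: *SIAM J. Discrete Math.*, **27** (2013), pp. 1234–1256. Theorem numbers refer to the report.

[2] G. H. Hardy, J. E. Littlewood, and G. Pólya: Some simple inequalities satisfied by convex functions, *Messenger of Mathematics*, **58** (1929), pp. 145–152.

[3] R. Hassin and S. Rubinstein: Robust matchings, *SIAM J. Discrete Math.*, **15** (2002), pp. 530–537.

[4] N. Kakimura and K. Makino: Robust independence systems, *SIAM J. Discrete Math.*, **27** (2013), pp. 1257–1273. Also Technical Report METR 2011–14, University of Tokyo.

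[5] J. Matuschke, M. Skutella, and J. A. Soto: Robust randomized matchings, *Math. Oper. Res.*, **43** (2018), pp. 675–692. arXiv:1705.06631.

[6] J. Mestre: Greedy in approximation algorithms, *Proceedings of the 14th Annual European Symposium on Algorithms (ESA 2006)*, pp. 528–539.

[7] A. Schrijver: *Combinatorial Optimization*, Springer-Verlag, 2003.
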